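\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{assumption}{\textbf{H}\hspace{-3pt}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Nor}{\mathrm{N}}
\newcommand{\Id}{\mathrm{I}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\tO}{\tilde{\mathrm{O}}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\lo}{\mathrm{lo}}
\newcommand{\hi}{\mathrm{hi}}
\newcommand{\lin}{\mathrm{lin}}
\newcommand{\ps}[2]{\langle #1,#2\rangle}
\newcommand{\alg}{\texttt{DMLD}}
\DeclareMathOperator{\tr}{tr}

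\title{Log-Concave Sampling from Noisy Function Values\\ Takes $\tilde\Theta(d+\sigma^2d^{1/4})$ Queries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In many sampling problems the log-density is available only through noisy evaluations. For a well-conditioned log-concave target in dimension $d$ and noise of variance $\sigma^2$, the best known samplers make $\tO(d(1+\sigma^2))$ evaluations. We prove that the optimal number is $\tilde\Theta(d+\sigma^2d^{1/4})$ at constant total variation error. We also determine the optimal number for every Wasserstein error between the width of the target in one direction and a small multiple of its radius. The upper bounds come from a multiscale Langevin algorithm which converts the evaluation noise into the Brownian motion that drives it. The lower bounds hold for all randomised adaptive algorithms.
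\end{abstract}

\section{INTRODUCTION}

Drawing a sample from a density $\pi\propto\mathrm{e}^{-U}$ on $\R^d$ is a basic step of Bayesian inference. When $U$ is estimated by subsampling, by running a simulator or by a physical measurement, one may have neither gradients nor exact values. Each evaluation then returns $U(x)$ plus noise of some variance $\sigma^2$, which can be large.

The usual remedy is to average until the noise is of order one and then run a gradient-free Markov chain. The penalty method \citep{ceperley} and pseudo-marginal algorithms \citep{andrieu09} remain exact under suitable noise, and their analyses recommend a log-density variance of order one at each step \citep{doucet,sherlock}. Random-walk Metropolis takes about $d$ steps on a well-conditioned target \citep{andrieu24}, so this recipe costs about $d\sigma^2$ evaluations. Langevin algorithms with finite-difference gradients are studied by \citet{roy}. The strongest guarantee that we know of is due to \citet{chen26a}. With sub-Gaussian noise and condition number $\kappa$, they sample to high accuracy with $\tO(\kappa d\max\{\sigma^2,1\})$ evaluations, and they remark that a sublinear dependence on $d$ is not expected in this setting.

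More is known for other oracles. With exact gradients, the complexity at fixed $\kappa$ is subpolynomial in $d$ \citep{openai} and is not polylogarithmic \citep{zhou}. Lower bounds for stochastic gradients are given by \citet{chatterji}, and for optimisation from noisy values by \citet{shamir}. These results do not determine how the noise and the dimension interact when one samples from noisy values.

We answer this question up to logarithmic factors, see Table~\ref{tab:overview}. A term linear in $d$ is necessary, but it does not multiply $\sigma^2$. The coefficient of $\sigma^2$ is $d^{1/4}$.

\begin{table}[h]
\centering
\caption{Evaluations needed at fixed condition number and fixed total variation error.}
\label{tab:overview}
\medskip
\begin{tabular}{llll}
\toprule
Reference & Evaluations & Upper bound & Lower bound\\
\midrule
\citet{andrieu24} & exact & $\tO(d)$ & \\
\citet{chen26a} & noisy & $\tO(d+\sigma^2d)$ & \\
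This work & noisy & $\tO(d+\sigma^2d^{1/4})$ & $\Omega(d+\sigma^2d^{1/4}/\log d)$\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Contributions}
(1) We introduce \emph{Deferred Multiscale Langevin Dynamics} (\alg) and bound its error in Wasserstein distance. (2) We deduce a sampler in total variation, with explicit dependence on $\kappa$ and on the accuracy. (3) We prove matching lower bounds at fixed $\kappa$ in both distances. In Wasserstein distance the complexity has a plateau: the cost is the same, up to logarithms, for all normalised errors between $1$ and $d^{1/8}$.

\paragraph{Notations and Conventions}
We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_\op$ for the operator norm and $\|\xi\|_p=(\E|\xi|^p)^{1/p}$. A signed measure $\mu$ has variation $|\mu|$ and total mass $\|\mu\|$. The symbols $W_2$, $\TV$ and $\KL$ stand for the quadratic Wasserstein distance, the total variation distance and the relative entropy. For $s\ge0$ we set $U_s(x)=\E\,U(x+\sqrt sZ)$ with $Z\sim\Nor(0,\Id)$. For $\eta>0$, $\pi_\eta(\cdot\mid y)$ is the density proportional to $\exp(-U(x)-|x-y|^2/(2\eta))$. The notation $\tO$ hides polylogarithmic factors in all parameters, and $\tO_\kappa$ also hides a constant depending on $\kappa$.

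\section{DEFERRED MULTISCALE LANGEVIN DYNAMICS}
\label{sec:method}

\paragraph{Problem Statement}
A query at $x\in\R^d$ returns $U(x)$ plus centred noise. An algorithm chooses its queries adaptively, may use randomness, and returns one point. Its cost is its worst-case number of queries. In this section we normalise $\kappa^{-1}\Id\preceq\nabla^2U\preceq\Id$ and assume $|\nabla U(0)|\le G$ for a known $G\ge\sqrt d$. The integer $\Lambda$ is a logarithmic factor, fixed in Section~\ref{sec:conv}.

\paragraph{Gaussian Measurements}
To \emph{measure} an unknown vector $g$ with variance $v$ means to draw from $\Nor(g,v\Id)$. Suppose that $g=\E[Z\,Y(Z)]$, where $Y(z)$ is a random scalar that we can generate and that has size about $b$. Lemma~\ref{lem:measure} measures $g$, up to negligible error, with $\tO(1+b^2/v)$ calls to $Y$. This number can be far below $d$. In particular, by Lemma~\ref{lem:grad}, a combination $\int\nabla U_{s(a)}(x(a))\,\mu(\dd a)$ of smoothed gradients can be measured with
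\begin{equation}\label{eq:cost}
\tO\Big(1+\frac1v\Big[\int\big(\sigma s(a)^{-1/2}+G\big)\,|\mu|(\dd a)\Big]^2\Big)
\end{equation}
queries. The error of a measurement is Gaussian, so it can serve as an increment of the Brownian motion in a Langevin diffusion.

\paragraph{Proposed Methodology}
Fix $h\in(0,1/4]$. We simulate the Langevin diffusion for $\bar\pi=\pi*\Nor(0,h\Id)$, whose potential is $\bar U(y)=-\log\E\,\mathrm{e}^{-U(y+\sqrt hZ)}$. The force $\nabla\bar U$ is not linear in $U$, so we expand it. Let $B$ be a Brownian motion and put $s_j=2^{-j}h$, $t_j=h-s_j$. For $y\in\R^d$ define
\begin{equation}\label{eq:phi}
M_t=\nabla U_{h-t}(y+B_t),\qquad S_j=\int_0^{t_j}M_t\,\dd t+s_jM_{t_j},\qquad\Phi_j(y)=\E\,\nabla U(y+B_h-S_j).
\end{equation}
Lemma~\ref{lem:expand} shows that $\Phi_J$ approximates $\nabla\bar U$. We have $\Phi_0(y)=\nabla U_h(y-h\nabla U_h(y))$. For $j\ge1$, write
\[
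s=s_j,\qquad X=y+B_{t_j}-S_{j-1},\qquad u=S_j-S_{j-1}.
\]
Since $B_h-B_{t_j}$ is independent of $(X,u)$,
\[
\Phi_j(y)-\Phi_{j-1}(y)=\E[\nabla U_s(X-u)-\nabla U_s(X)].
\]

By \eqref{eq:cost}, applying this force directly for one unit of time would cost $\sigma^2/s$, whereas we can afford $\sigma^2/h$. We therefore stretch the displacement $u$ by a factor $R=2^{1+j/2}$ and scale down the result. By Lemma~\ref{lem:filter} there is a signed measure $\lambda$ on $[-R,R]$, with at most $\Lambda+2$ atoms and $\|\lambda\|\le2\Lambda/R$, such that
\[
\chi=\delta_1-\delta_0-\lambda
\]
annihilates all polynomials of degree at most $\Lambda$. The part of the force given by $\lambda$ is cheap because $\|\lambda\|$ is small. The part given by $\chi$ is nearly the gradient of a scalar that can be estimated with very small fluctuations.

This splits $\Phi_J$ into $2J+2$ components $f$, each with a block length $T$:
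\[
\begin{array}{lll}
\lin: & f=\nabla U_h, & T=h^2,\\[2pt]
0: & f=\Phi_0-\nabla U_h, & T=h,\\[2pt]
(j,\lo): & f(y)=\E\int\nabla U_s(X-\beta u)\,\lambda(\dd\beta),\quad & T=2^jh,\\[2pt]
(j,\hi): & f(y)=\E\int\nabla U_s(X-\beta u)\,\chi(\dd\beta), & T=2^jh.
\end{array}
\]
At the end of each of its blocks, a component estimates the integral of its force along the path $(y_t)$ over that block. This estimate, the \emph{impulse}, is applied during the next block. Each component supplies a share $\theta=1/(J+1)$ of the diffusion coefficient $2$. The scheme is given in Algorithm~\ref{alg:main}.

\begin{algorithm}[h]
\caption{Deferred Multiscale Langevin Dynamics (\alg)}
\label{alg:main}
\begin{algorithmic}
\State \textbf{Input:} variance $h$, depth $J$, horizon $\Lambda$, radius $r_0=\tO_\kappa(G)$.
\State The path is $y_t=\sum_cP^c_t$, summed over the components, with $P^c_0=0$.
\For{each component $c$ and each $k\ge0$ with $kT<\Lambda$, in increasing order of $kT$}
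\State If $k=0$, draw $I_0\sim\Nor(0,\theta T\Id)$. Otherwise draw the impulse $I_k$ of the block $[(k-1)T,kT]$.
\State Draw an independent Brownian bridge $b_k$ from $0$ to $0$ of length $T$.
\State Set $P^c_{kT+r}=P^c_{kT}-(r/T)I_k+\sqrt\theta\,b_k(r)$ for $r\in[0,T]$.
\EndFor
\State \textbf{Output:} the projection of $y_\Lambda$ onto the centred ball of radius $r_0$.
\end{algorithmic}
\end{algorithm}

\paragraph{The Impulses}
Consider one block. Let $y^\circ$ be the position at its start and $\tau$ a uniform time in it. Integrals in $t$ are over the block.

For component $\lin$, the impulse is a measurement of $\int\nabla U_h(y_t)\,\dd t$ with variance $\theta T$.

For component $0$, let $\hat p$ and $\hat q$ be measurements of $h\nabla U_h(y^\circ)$ and $h\nabla U_h(y_\tau)$ with variance $h/2$. The impulse is a measurement, with variance $\theta T$, of
\begin{equation}\label{eq:F0}
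F_0=\int[\nabla U_{h/2}(y_t-\hat p)-\nabla U_h(y_t)]\,\dd t+T[\nabla U_{h/2}(y_\tau-\hat q)-\nabla U_{h/2}(y_\tau-\hat p)].
\end{equation}

For $j\ge1$, a \emph{probe} at $y=y_\tau$ draws a fresh $B$, a measurement $\hat X$ of $X$ with variance $s/2$, and a measurement $\hat u$ of $u$ with variance $s/(4R^2)$. Put $v_\beta=s/2-\beta^2s/(4R^2)\in[s/4,s/2]$. Given $B$, adding $\Nor(0,v_\beta\Id)$ noise to $\hat X-\beta\hat u$ yields the law $\Nor(X-\beta u,s\Id)$. The impulse of $(j,\lo)$ is a measurement, with variance $\theta T$, of
\begin{equation}\label{eq:Flo}
F_\lo=T\int\nabla U_{v_\beta}(\hat X-\beta\hat u)\,\lambda(\dd\beta).
\end{equation}

For $(j,\hi)$, associate with a probe the scalar
\begin{equation}\label{eq:Psi}
\Psi=\int U_{v_\beta}(\hat X-\beta\hat u)\,\chi(\dd\beta).
\end{equation}
Let $\hat\Psi$ be its unbiased estimate obtained by averaging, for each atom $\beta$, $\lceil R^2(\sigma^2+sG^2)\rceil$ queries at independent points of law $\Nor(\hat X-\beta\hat u,v_\beta\Id)$. Define
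\[
Y(z)=T(\hat\Psi-\hat\Psi')/\sqrt{h/2},
\]
where $\hat\Psi$ comes from a probe conditioned on $B_{h/2}=\sqrt{h/2}\,z$ and $\hat\Psi'$ from an independent unconditioned probe at the same $y$. The impulse is a measurement of $\E[Z\,Y(Z)]$ with variance $\theta T$.

All Brownian paths are evaluated at finitely many times, so they can be generated on demand.

\paragraph{Sources of the Ingredients}
The measurements combine two known tools. One is the approximation of the first Gaussian chaos by noise operators, from the theory of $K$-convexity \citep{pisier89}. The other is Poisson rejection sampling \citep{beskos}, brought to high-accuracy sampling by \citet{chen26b,chen26a}. The fact that the Gaussian noise of Langevin dynamics hides other centred errors is exploited by \citet{das} and \citet{srinivasan}. Separate time steps for separate forces go back to molecular dynamics \citep{tuckerman}, and deferring an update resembles error feedback \citep{seide}. The reference point $y^\circ$ in \eqref{eq:F0} is a periodically refreshed control variate \citep{johnson}, as used for Langevin dynamics with compressed gradients by \citet{vono}. In total variation we simulate only the observations of the proximal sampler \citep{lee}, as do \citet{guo}, and finish with a discrete form of stochastic localisation \citep{eldan}.

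\section{THEORETICAL ANALYSIS}
\label{sec:theory}

The algorithms know the parameters $d,m,L,\sigma$ of the following assumptions. We set $\kappa=L/m$.

\begin{assumption}\label{H1}
(i) $U$ is twice continuously differentiable and $m\Id\preceq\nabla^2U\preceq L\Id$ with $m>0$. (ii) $|\nabla U(0)|^2\le md$.
\end{assumption}

\begin{assumption}\label{H2}
A query at $x$ returns $U(x)+\xi$, where $\xi$ is drawn afresh from a law depending only on $x$, and $\E\,\mathrm{e}^{t\xi}\le\mathrm{e}^{t^2\sigma^2/2}$ for all $t\in\R$.
\end{assumption}

Condition \textbf{H}\ref{H1}-(ii) provides a rough starting point. The minimiser is not assumed to be known. The noise law is unknown and need not be Gaussian.

\paragraph{Non-Asymptotic Upper Bounds}
We measure the Wasserstein error in units of $m^{-1/2}$. Let
\[
\omega(d,\Delta)=\begin{cases}
d^{1/4}\Delta^{-1/2}, & 0<\Delta\le1,\\
d^{1/4}, & 1\le\Delta\le d^{1/8},\\
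d^{1/3}\Delta^{-2/3}, & d^{1/8}\le\Delta\le d^{1/2}.
\end{cases}
\]

\begin{theorem}\label{thm:W2}
Assume \textbf{H}\ref{H1} and \textbf{H}\ref{H2}. For every $\Delta\in(0,\sqrt d]$ there is an algorithm that makes
\[
\tO_\kappa\big(d+\sqrt d/\Delta+\sigma^2\omega(d,\Delta)\big)
\]
queries and whose output law $\hat\pi$ satisfies $\sqrt m\,W_2(\hat\pi,\pi)\le\Delta$.
\end{theorem}

For the relative accuracy $\Delta=\epsilon\sqrt d$ with $\epsilon\ge d^{-3/8}$, the cost is $\tO_\kappa(d+\sigma^2\epsilon^{-2/3})$. In this range the noise term has no polynomial dependence on the dimension.

\begin{theorem}\label{thm:TV}
Assume \textbf{H}\ref{H1} and \textbf{H}\ref{H2}. For every $\varepsilon\in(0,1/2]$ there is an algorithm that makes
\[
\tO\big(\kappa d+\kappa^{3/2}d^{1/2}\varepsilon^{-1}+\sigma^2\kappa^{5/4}d^{1/4}\varepsilon^{-1/2}\big)
\]
queries and whose output law satisfies $\TV(\hat\pi,\pi)\le\varepsilon$.
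\end{theorem}

At fixed $\kappa$ and $\varepsilon$, this improves on \citet{chen26a} by a factor $\min\{1+\sigma^2,d^{3/4}\}$, up to logarithms. Their bound is polylogarithmic in $1/\varepsilon$, so it remains better at very high accuracy.

\paragraph{Matching Lower Bounds}

\begin{theorem}\label{thm:lower}
There are universal constants $c,d_0>0$ with the following property. Let $d\ge d_0$, $L\ge2m$, and let the noise be $\Nor(0,\sigma^2)$ with $0\le\sigma\le\exp(c\sqrt d)$. Consider an algorithm that makes at most $N$ queries.
\begin{enumerate}
\item[(i)] If $\TV(\hat\pi,\pi)\le1/2$ for every $U$ satisfying \textbf{H}\ref{H1}, then $N\ge c\,(d+\sigma^2d^{1/4}/\log d)$.
\item[(ii)] If $1\le\Delta\le c\sqrt d$ and $\sqrt m\,W_2(\hat\pi,\pi)\le\Delta$ for every such $U$, then $N\ge c\,(d+\sigma^2\omega(d,\Delta)/\log d)$.
\end{enumerate}
\end{theorem}

Hence, for fixed $\kappa\ge2$ and fixed $\varepsilon\le1/2$, the complexity in total variation is $\tilde\Theta(d+\sigma^2d^{1/4})$. In Wasserstein distance it is $\tilde\Theta(d+\sigma^2\omega(d,\Delta))$ for $1\le\Delta\le c\sqrt d$.

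\paragraph{Origin of the Exponent}
The hard potential has random ripples of wavelength $\rho$. Nearly all the mass lies in their troughs. Only there, the potential is tilted in a hidden direction, and smoothness allows a tilt of size $A\asymp\rho^3\sqrt d$. A sampler needs about $A^2$ nats of information on this direction. It can compare distant troughs, but each one costs $\sigma^2$ queries to find and reveals one number. It can also take differences inside one trough, which yields $A^2\rho^2$ nats per $\sigma^2$ queries. The cost is therefore about $\sigma^2\min\{\rho^6d,\rho^{-2}\}$, which is largest at $\rho=d^{-1/8}$.

\section{CONCLUSION}

We have determined, up to logarithmic factors, how many noisy evaluations are needed to sample a well-conditioned log-concave density. Noise of variance up to $d^{3/4}$ does not change the order of the cost. Our bounds are tight in $d$ and $\sigma$. We do not claim that their dependence on $\kappa$, on $\varepsilon$, or on $\Delta<1$ is optimal. The algorithm carries several logarithmic factors and has not been tested numerically. A simpler method with the same guarantee would be of practical interest.

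\begin{thebibliography}{99}\small
\bibitem[Ambrosio et~al.(2008)]{ags} L.~Ambrosio, N.~Gigli and G.~Savar\'e. \emph{Gradient Flows in Metric Spaces and in the Space of Probability Measures}. Birkh\"auser, 2008.
\bibitem[Andrieu and Roberts(2009)]{andrieu09} C.~Andrieu and G.~O. Roberts. The pseudo-marginal approach for efficient Monte Carlo computations. \emph{Ann. Statist.}, 37, 2009.
\bibitem[Andrieu et~al.(2024)]{andrieu24} C.~Andrieu, A.~Lee, S.~Power and A.~Q. Wang. Explicit convergence bounds for Metropolis Markov chains: isoperimetry, spectral gaps and profiles. \emph{Ann. Appl. Probab.}, 34, 2024.
\bibitem[Beskos et~al.(2006)]{beskos} A.~Beskos, O.~Papaspiliopoulos and G.~O. Roberts. Retrospective exact simulation of diffusion sample paths with applications. \emph{Bernoulli}, 12, 2006.
\bibitem[Ceperley and Dewing(1999)]{ceperley} D.~M. Ceperley and M.~Dewing. The penalty method for random walks with uncertain energies. \emph{J. Chem. Phys.}, 110, 1999.
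\bibitem[Chatterji et~al.(2022)]{chatterji} N.~S. Chatterji, P.~L. Bartlett and P.~M. Long. Oracle lower bounds for stochastic gradient sampling algorithms. \emph{Bernoulli}, 28, 2022.
\bibitem[Chen et~al.(2026a)]{chen26a} F.~Chen, S.~Chewi, C.~Daskalakis and A.~Rakhlin. High-accuracy log-concave sampling with stochastic queries. arXiv:2602.14342, 2026.
\bibitem[Chen et~al.(2026b)]{chen26b} F.~Chen, S.~Chewi, C.~Daskalakis and A.~Rakhlin. High-accuracy sampling for diffusion models and log-concave distributions. arXiv:2602.01338, 2026.
\bibitem[Chen et~al.(2022)]{chen22} Y.~Chen, S.~Chewi, A.~Salim and A.~Wibisono. Improved analysis for a proximal algorithm for sampling. In \emph{COLT}, 2022.
\bibitem[Das et~al.(2023)]{das} A.~Das, D.~Nagaraj and A.~Raj. Utilising the CLT structure in stochastic gradient based sampling: improved analysis and faster algorithms. In \emph{COLT}, 2023.
\bibitem[Doucet et~al.(2015)]{doucet} A.~Doucet, M.~K. Pitt, G.~Deligiannidis and R.~Kohn. Efficient implementation of Markov chain Monte Carlo when using an unbiased likelihood estimator. \emph{Biometrika}, 102, 2015.
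\bibitem[Eldan(2013)]{eldan} R.~Eldan. Thin shell implies spectral gap up to polylog via a stochastic localization scheme. \emph{Geom. Funct. Anal.}, 23, 2013.
\bibitem[F\"ollmer(1985)]{follmer} H.~F\"ollmer. An entropy approach to the time reversal of diffusion processes. In \emph{Stochastic Differential Systems}. Springer, 1985.
\bibitem[Guo et~al.(2026)]{guo} W.~Guo, B.~Yuan, Y.~He, J.~Liang, M.~Tao and Y.~Chen. Subpolynomial-query proximal sampling beyond log-concavity. arXiv:2611.03442, 2026.
\bibitem[Johnson and Zhang(2013)]{johnson} R.~Johnson and T.~Zhang. Accelerating stochastic gradient descent using predictive variance reduction. In \emph{NeurIPS}, 2013.
\bibitem[Ledoux et~al.(2015)]{lnp} M.~Ledoux, I.~Nourdin and G.~Peccati. Stein's method, logarithmic Sobolev and transport inequalities. \emph{Geom. Funct. Anal.}, 25, 2015.
\bibitem[Lee et~al.(2021)]{lee} Y.~T. Lee, R.~Shen and K.~Tian. Structured logconcave sampling with a restricted Gaussian oracle. In \emph{COLT}, 2021.
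\bibitem[OpenAI(2026)]{openai} OpenAI. Subpolynomial query complexity for well-conditioned log-concave sampling. Preprint, github.com/openai/math, 2026.
\bibitem[Pisier(1986)]{pisier86} G.~Pisier. Probabilistic methods in the geometry of Banach spaces. In \emph{Probability and Analysis}. Springer, 1986.
\bibitem[Pisier(1989)]{pisier89} G.~Pisier. \emph{The Volume of Convex Bodies and Banach Space Geometry}. Cambridge University Press, 1989.
\bibitem[Roy et~al.(2022)]{roy} A.~Roy, L.~Shen, K.~Balasubramanian and S.~Ghadimi. Stochastic zeroth-order discretizations of Langevin diffusions for Bayesian inference. \emph{Bernoulli}, 28, 2022.
\bibitem[Seide et~al.(2014)]{seide} F.~Seide, H.~Fu, J.~Droppo, G.~Li and D.~Yu. 1-bit stochastic gradient descent and its application to data-parallel distributed training of speech DNNs. In \emph{Interspeech}, 2014.
\bibitem[Shamir(2013)]{shamir} O.~Shamir. On the complexity of bandit and derivative-free stochastic convex optimization. In \emph{COLT}, 2013.
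\bibitem[Sherlock et~al.(2015)]{sherlock} C.~Sherlock, A.~H. Thiery, G.~O. Roberts and J.~S. Rosenthal. On the efficiency of pseudo-marginal random walk Metropolis algorithms. \emph{Ann. Statist.}, 43, 2015.
\bibitem[Srinivasan and Nagaraj(2025)]{srinivasan} R.~Srinivasan and D.~Nagaraj. Poisson midpoint method for log concave sampling: beyond the strong error lower bounds. Preprint, 2025.
\bibitem[Tuckerman et~al.(1992)]{tuckerman} M.~Tuckerman, B.~J. Berne and G.~J. Martyna. Reversible multiple time scale molecular dynamics. \emph{J. Chem. Phys.}, 97, 1992.
\bibitem[Vono et~al.(2022)]{vono} M.~Vono, V.~Plassier, A.~Durmus, A.~Dieuleveut and \'E.~Moulines. QLSD: quantised Langevin stochastic dynamics for Bayesian federated learning. In \emph{AISTATS}, 2022.
\bibitem[Zhou and Suzuki(2026)]{zhou} H.~Zhou and T.~Suzuki. Towards the query complexity of sampling under strong log-concavity and log-Sobolev inequalities. arXiv:2611.05813, 2026.
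\end{thebibliography}

\clearpage
\begin{center}\Large\bfseries Supplementary Material\end{center}
\setcounter{section}{0}\setcounter{equation}{0}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theequation}{S\arabic{equation}}
\renewcommand{\thelemma}{S\arabic{lemma}}

\section{PROOF OF THEOREM~\ref{thm:W2}}

\subsection{Setting and conventions}
\label{sec:conv}

Rescale so that $L=1$. We replace \textbf{H}\ref{H1}-(ii) by $|\nabla U(0)|\le G$, with $G\ge\sqrt d$ known, and set $\Gamma(y)=|\nabla U(y)|+\sqrt d$. In this section constants $C$ may depend on $\kappa$.

Put $P=G+\sigma+1/h$ and $\Lambda=\lceil C_0\log P\rceil$. The constant $C_0$ is chosen last, and no other constant depends on it. We write $a\lesssim b$ for $a\le C\Lambda^Cb$. A quantity is \emph{negligible} if it is at most $CP^C\mathrm{e}^{-\Lambda/C}$. For large $C_0$, it is then smaller than any prescribed power of $1/P$. A bound $\|\xi\|_\Lambda\le b$ implies
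\begin{equation}\label{eq:tail}
\PP(|\xi|>\mathrm{e}b)\le\mathrm{e}^{-\Lambda},\qquad\|(|\xi|-\mathrm{e}b)_+\|_2\le b\,\mathrm{e}^{1-\Lambda/2}.
\end{equation}

We use the following standard facts. First,
\begin{equation}\label{eq:lip}
|\nabla U_s(x)-\nabla U_{s'}(x')|\le|x-x'|+\sqrt{|s-s'|\,d}.
\end{equation}
Second, $\nabla^2\bar U(y)=\Id/h-\mathrm{Cov}(\pi_h(\cdot\mid y))/h^2$. The Brascamp--Lieb and Cram\'er--Rao inequalities therefore give $(m/2)\Id\preceq\nabla^2\bar U\preceq\Id$. Third, synchronous coupling of Langevin diffusions gives
\begin{equation}\label{eq:contract}
W_2(\pi_h(\cdot\mid y),\pi_h(\cdot\mid y'))\le|y-y'|.
\end{equation}
Finally, a \emph{seed} is a family of independent standard Gaussian vectors and Brownian paths, and $\mathrm D$ denotes the derivative with respect to the seed, for the Cameron--Martin norm. A scalar function $\phi$ of a seed satisfies, for $p\ge2$ \citep{pisier86},
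\begin{equation}\label{eq:pisier}
\|\phi-\E\phi\|_p\le C\sqrt p\,\|\mathrm D\phi\|_p.
\end{equation}
The noise operator $\mathsf T_a\phi(z)=\E\,\phi(az+\sqrt{1-a^2}Z)$ multiplies the $k$-th Hermite chaos by $a^k$.

\subsection{Quantitative bounds for \alg}

Set $Q=G^2+h^{-2}+\sigma^2/h$.

\begin{proposition}\label{prop:core}
Suppose that either $J=0$, or $J=\lceil\frac13\log_2(1/h)\rceil$ and $h^2\sqrt d\le1$. For a suitable $r_0\lesssim G$, Algorithm~\ref{alg:main} can be implemented with $\lesssim Q$ queries, and its output law $\nu$ satisfies
\[
W_2(\nu,\bar\pi)\lesssim h^2G+s_J^{3/2}\sqrt d.
\]
\end{proposition}

\begin{proof}
We may assume that $h$ is smaller than any fixed negative power of $\Lambda$, since otherwise every output in the ball of radius $r_0$ satisfies the bound. We first study the \emph{ideal} run, in which all measurements are exactly Gaussian.

\emph{Extracting a Brownian motion.} For each impulse $I_k$, let $m_k$ be its conditional mean given all earlier draws. Enlarge the probability space by a vector $N_k$ such that, given these draws, $I_k$ and $m_k+\sqrt{\theta T}N_k$ are optimally coupled for $W_2$, with $N_k\sim\Nor(0,\Id)$. Then
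\[
E_k=I_k-m_k-\sqrt{\theta T}N_k
\]
has conditional mean zero. Each $N_k$ is independent of all earlier draws, so the $N_k$ and the bridges of all components are mutually independent. Hence the paths defined by $W^c_{kT+r}=W^c_{kT}-rN_k/\sqrt T+b_k(r)$ are independent Brownian motions, and $W=\sqrt{\theta/2}\sum_cW^c$ is a Brownian motion.

Write
\[
y_t=-\int_0^t\nabla\bar U(y_r)\,\dd r+\sqrt2W_t+\mathcal R_t.
\]
The remainder has four sources. The first is $\nabla\bar U-\Phi_J$, bounded in Lemma~\ref{lem:expand}. The second is the part of each force integral that has not yet been applied, which is at most $2T\sup_t|f(y_t)|$. The third is the difference between $m_k$ and the force integral over its block. The fourth is the linear interpolation of the partial sums of the $E_k$. By Lemma~\ref{lem:accuracy}-(a),(b), with suprema over $[0,\Lambda]$,
\begin{equation}\label{eq:rem}
\sup_t|\mathcal R_t|\lesssim h^2\sup_t\Gamma(y_t)+s_J^{3/2}\sqrt d+\sum_c\max_k\Big|\sum_{i\le k}E_i\Big|.
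\end{equation}

\emph{Comparison with the diffusion.} Suppose that $z_t=-\int_0^t\nabla\bar U(z_r)\dd r+a_t$, and similarly for $(z',a')$, with $a,a'$ continuous. Then $e=z-z'-(a-a')$ starts at $0$ and solves $\dot e=-H_t(e+a-a')$ with $(m/2)\Id\preceq H_t\preceq\Id$. Therefore
\begin{equation}\label{eq:stab}
\sup|z-z'|\le(1+2\kappa)\sup|a-a'|.
\end{equation}
Let $\bar y$ solve this equation with $a=\sqrt2W$. By Lemma~\ref{lem:expand}, the minimiser of $\bar U$ has norm at most $CG$. Comparing $\bar y$ with that constant path gives $\|\sup_t|\bar y_t|\|_\Lambda\lesssim G$.

Put $\mathcal D=\|\sup_t|y_t-\bar y_t|\|_2$. It is finite, because there are finitely many impulses and each grows at most linearly with the earlier path. We have $\|\sup_t\Gamma(y_t)\|_2\lesssim G+\mathcal D$. Increments of $\bar y$ over a time $h$ have $L^2$ norm $\lesssim\sqrt hG$. Thus the oscillation $o_k$ in Lemma~\ref{lem:accuracy}-(c) satisfies $\|o_k\|_2\lesssim\sqrt hG+\mathcal D$, and
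\[
\|E_k\|_2\lesssim\sqrt T\,(h^2G+h^{3/2}\mathcal D).
\]
A component has at most $\Lambda/T$ nonzero terms $E_k$. Doob's inequality, \eqref{eq:rem} and \eqref{eq:stab} yield
\[
\mathcal D\lesssim h^2G+s_J^{3/2}\sqrt d+h^{3/2}\mathcal D.
\]
The last term is absorbed since $h$ is small. Moreover $W_2(\mathrm{Law}(\bar y_\Lambda),\bar\pi)\le CG\mathrm{e}^{-m\Lambda/2}$ is negligible.

\emph{The implemented run.} Choose $r_0\lesssim G$ so that $\sup_t|\bar y_t|\le r_0-G$ except with negligible probability. The ideal path then leaves the ball of radius $r_0$ with probability at most $\mathcal D^2/G^2$ plus a negligible term. By Lemma~\ref{lem:cost}, the implemented run can be coupled to agree with the ideal one until that happens, except with negligible probability. Its cost is $\lesssim\sum_c(1/T+\sigma^2/h+G^2)\lesssim Q$. Projection is $1$-Lipschitz and moves $\bar y_\Lambda$ by a negligible amount in $L^2$. The error is thus at most $\mathcal D+2r_0\mathcal D/G$ plus a negligible term.
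\end{proof}

\subsection{Proof of Theorem~\ref{thm:W2}}

\begin{corollary}\label{cor:sampler}
With $\lesssim Q$ queries one can produce a law $\hat\pi$ such that $W_2(\hat\pi,\pi)\lesssim h^{3/2}G$. If $h^2\sqrt d\le1$, one can achieve $W_2(\hat\pi,\pi)\lesssim h^2G$ at the same cost.
\end{corollary}

\begin{proof}
If $y\sim\bar\pi$ and $x\sim\pi_h(\cdot\mid y)$, then $x\sim\pi$. By \eqref{eq:contract}, the $W_2$ errors made in these two steps add.

For the first claim, draw $y$ from Proposition~\ref{prop:core} with $J=0$. Then measure $y-h\nabla U_h(y)$ with variance $h$, which costs $\lesssim1+\sigma^2+hG^2$ queries. By Lemma~\ref{lem:expand}, the ideal measurement is within $\lesssim h^{3/2}G$ of $\pi_h(\cdot\mid y)$. Finally project onto a ball of radius $\lesssim G$, large enough that projecting $\pi$ moves it by a negligible amount. This turns the negligible total variation error of the measurement into a negligible $W_2$ error.

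For the second claim, use the other value of $J$, for which $s_J^{3/2}\le h^2$. For $\eta\le1$ and $c_\eta^2=\eta/(1+\eta)$, the change of variable $x=y+c_\eta z$ gives $\pi_\eta(\cdot\mid y)$ the potential
\begin{equation}\label{eq:post}
z\mapsto U(y+c_\eta z)+c_\eta^2|z|^2/(2\eta).
\end{equation}
Its Hessian lies between $\Id/2$ and $\Id$, its gradient at $0$ has norm at most $|\nabla U(y)|$, and it can be queried under \textbf{H}\ref{H2}. Apply the first claim to it with $\eta=h$. In the original coordinates the error is $\lesssim\sqrt h\,h^{3/2}G=h^2G$.
\end{proof}

Theorem~\ref{thm:W2} follows with $G=\sqrt d$. If $\Delta\ge d^{1/8}$, use the first claim with $1/h=\tO_\kappa((\sqrt d/\Delta)^{2/3})$, for which $h^{-2}=\tO_\kappa(\sqrt d)$. Otherwise use the second claim with $h^{-2}=\tO_\kappa(\sqrt d/\min\{\Delta,1\})$. \qed

\subsection{Supporting Lemmata}

\begin{lemma}\label{lem:filter}
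Let $R\ge2$. There are signed measures $\varpi$ on $[-\frac12,\frac12]$ and $\lambda$ on $[-R,R]$, each with at most $\Lambda+2$ atoms, such that $\|\varpi\|\le2\Lambda$, $\|\lambda\|\le2\Lambda/R$, and
\[
\int p\,\dd\varpi=p'(0),\qquad\int p\,\dd\lambda=p(1)-p(0)
\]
for all polynomials $p$ of degree at most $\Lambda$.
\end{lemma}

\begin{proof}
Bernstein's inequality states that $|p'(x)|\le\Lambda(r^2-x^2)^{-1/2}\sup_{[-r,r]}|p|$ for $|x|<r$. It bounds the norms of the two functionals by $2\Lambda$ and $2\Lambda/R$. The Hahn--Banach and Riesz theorems give representing measures, and Carath\'eodory's theorem reduces their supports.
\end{proof}

\begin{lemma}\label{lem:measure}
Let a procedure return a random scalar $Y(z)$ on input $z\in\R^d$, independently across calls. Set $g=\E[Z\,Y(Z)]$, fix $b,v>0$, and let $n=\lceil4\Lambda^2b^2/v\rceil$. With at most $C(n+\Lambda)$ calls one can produce a vector whose total variation distance to $\Nor(g,v\Id)$ is at most
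\[
Cn2^{-\Lambda}+v^{-1/2}\,\|(|Y(Z)|-b)_+\|_2.
\]
\end{lemma}

\begin{proof}
Clip $Y$ to $[-b,b]$. By Bessel's inequality this moves $g$ by at most $\|(|Y(Z)|-b)_+\|_2$, which accounts for the second term. So assume $|Y|\le b$. The function $w(z)=\E\,Y(z)$ has first chaos $\ps gz$, and $|g|\le b$. Put $\tilde w=\int\mathsf T_aw\,\varpi(\dd a)$. By Lemma~\ref{lem:filter},
\[
\|\tilde w(Z)-\ps gZ\|_2\le2\Lambda b\,2^{-\Lambda}.
\]
One call gives an unbiased estimate of $\tilde w(z)$ bounded by $2\Lambda b$: draw $a$ from $|\varpi|/\|\varpi\|$, call $Y(az+\sqrt{1-a^2}Z')$ with a fresh Gaussian $Z'$, and multiply by $\|\varpi\|$ and by the sign of the atom.

Let $\alpha=(nv)^{-1/2}\le1/(2\Lambda b)$. Propose $z\sim\Nor(0,\Id)$, draw a Poisson number of mean $2$ of independent estimates $w_i$ of $\tilde w(z)$, and accept with probability $\prod_i\frac{1+\alpha w_i}{2}$. Given $z$, acceptance has probability $\mathrm{e}^{\alpha\tilde w(z)-1}\ge\mathrm{e}^{-2}$. The inequality $|\mathrm{e}^x-\mathrm{e}^{x'}|\le|x-x'|(\mathrm{e}^x+\mathrm{e}^{x'})$ and Cauchy--Schwarz give
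\[
\E\big|\mathrm{e}^{\alpha\tilde w(Z)}-\mathrm{e}^{\alpha\ps gZ}\big|\le C2^{-\Lambda}.
\]
An accepted point is therefore within $C2^{-\Lambda}$ of $\Nor(\alpha g,\Id)$ in total variation. Return the sum of $n$ accepted points divided by $n\alpha$. By Chernoff bounds, $C(n+\Lambda)$ proposals and calls suffice except with probability $\mathrm{e}^{-\Lambda}$. Return $0$ if this budget is exceeded.
\end{proof}

All inputs to $Y$ in this proof can be drawn in advance, and each is marginally standard Gaussian. If $Y$ is implemented with a total variation error whose Gaussian average is $\zeta$, the final error thus grows by at most $C(n+\Lambda)\zeta$.

\begin{lemma}\label{lem:grad}
Let $g=\int\nabla U_{s(a)}(x(a))\,\mu(\dd a)$, with $0<s(a)\le1$ and $|x(a)|\lesssim G$. Put $w(a)=\sigma s(a)^{-1/2}+G$ and $b_0=\int w\,\dd|\mu|$, and suppose that $b_0^2/v\lesssim P^C$. Then $g$ can be measured with variance $v$ and negligible total variation error using $\lesssim1+b_0^2/v$ queries.
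\end{lemma}

\begin{proof}
Draw $a$ from $w|\mu|/b_0$, and write $x=x(a)$, $s=s(a)$. Let $Y(z)$ be the difference of the answers at $x+\sqrt sz$ and $x-\sqrt sz$, multiplied by $b_0/(2\sqrt s\,w(a))$ and by the sign of $\mu$ at $a$. Gaussian integration by parts gives $\E[Z\,Y(Z)]=g$. The noiseless difference is odd in $z$, and its gradient has norm at most $2\sqrt s\,(|\nabla U(x)|+|z|)$. By \eqref{eq:pisier} and \textbf{H}\ref{H2}, $\|Y(Z)\|_\Lambda\lesssim b_0$. Conclude by \eqref{eq:tail} and Lemma~\ref{lem:measure}.
\end{proof}

\begin{lemma}\label{lem:expand}
For all $y\in\R^d$ and $J\ge0$, we have $|\nabla\bar U(y)|\le2\Gamma(y)$ and
\begin{align*}
|\nabla\bar U(y)-\Phi_J(y)|&\le2h^2\Gamma(y)+2s_J^{3/2}\sqrt d,\\
W_2\big(\pi_h(\cdot\mid y),\Nor(y-h\nabla U_h(y),h\Id)\big)&\le2h^2\Gamma(y)+2h^{3/2}\sqrt d.
\end{align*}
\end{lemma}

\begin{proof}
Consider the Doob transform of Brownian motion started at $y$ with terminal weight $\mathrm{e}^{-U}$ at time $h$ \citep{follmer}. Its drift is Lipschitz, so it is a strong solution
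\[
x_t=y+B_t-\int_0^tA_r\,\dd r,\qquad A_t=\E[\nabla U(x_h)\mid\mathcal F_t],
\]
in the filtration $(\mathcal F_t)$ of $B$. Here $x_h\sim\pi_h(\cdot\mid y)$ and $A_0=\nabla\bar U(y)$. Put $D=\int_0^hA_t\,\dd t$. Then $\|D\|_2\le h\|\nabla U(x_h)\|_2$ and $\|\nabla U(x_h)\|_2\le\Gamma(y)+\|D\|_2$. Hence $\|D\|_2\le2h\Gamma(y)$ and $|A_0|\le2\Gamma(y)$.

Since $M_t=\E[\nabla U(y+B_h)\mid\mathcal F_t]$, we have $\|A_t-M_t\|_2\le\|D\|_2$. By \eqref{eq:lip}, $\|M_t-M_{t_J}\|_2\le2\sqrt{s_Jd}$ for $t\ge t_J$. Thus
\[
\|x_h-(y+B_h-S_J)\|_2=\|D-S_J\|_2\le2h^2\Gamma(y)+2s_J^{3/2}\sqrt d.
\]
Applying $\nabla U$ and taking expectations proves the first inequality. The case $J=0$ proves the second.
\end{proof}

The next lemma is a Stein kernel estimate in the spirit of \citet{lnp}. What matters is that it is quadratic in the Lipschitz constant.

\begin{lemma}\label{lem:stein}
Let $F$ be an $\R^d$-valued function of a seed, with $\|\mathrm DF\|_\op\le\ell$. Let $Z$ be an independent standard Gaussian vector. Then
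\[
W_2\big(\mathrm{Law}(F+\sqrt vZ),\Nor(\E F,v\Id)\big)\le\ell^2\sqrt d/(2\sqrt v).
\]
\end{lemma}

\begin{proof}
Assume $\E F=0$. Let $\xi$ be the seed, $\xi'$ an independent copy, and
\[
K=\int_0^1\mathrm DF(a\xi+\sqrt{1-a^2}\,\xi')\,\mathrm DF(\xi)^*\,\dd a.
\]
This $d\times d$ matrix has $\|K\|_\op\le\ell^2$. Put $x_r=rF+\sqrt vZ$. For a test function $\phi$, the Gaussian covariance identity and then integration by parts in $Z$ give
\[
\frac{\dd}{\dd r}\E\phi(x_r)=\E\ps F{\nabla\phi(x_r)}=r\,\E\sum_{i,j}K_{ij}\partial_{ij}\phi(x_r)=\frac r{\sqrt v}\,\E\ps{KZ}{\nabla\phi(x_r)}.
\]
The laws of $x_r$ thus solve a continuity equation with a velocity of $L^2$ norm at most $r\ell^2\sqrt{d/v}$. The distance between the endpoints is at most the integral of this norm over $[0,1]$ \citep[Theorem 8.3.1]{ags}.
\end{proof}

We now collect the estimates on a probe at scale $j\ge1$. The parameters satisfy
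\begin{equation}\label{eq:param}
Ts=h^2,\qquad R^2s=4h,\qquad R^2=4T/h,\qquad Rs\le2h.
\end{equation}
The measures $\lambda$ and $\chi$ give total weight zero, and
\begin{equation}\label{eq:moments}
\int\beta\,\dd\chi=0,\qquad\|\chi\|+\int|\beta|\,\dd(|\lambda|+|\chi|)\lesssim1.
\end{equation}
In the ideal run, $\hat X=X+\sqrt{s/2}\,\xi_0$ and $\hat u=u+\sqrt s\,\xi/(2R)$, so the probe is a function of the seed $(B,\xi_0,\xi)$. We have
\[
u=\int_{t_{j-1}}^{t_j}(M_t-M_{t_{j-1}})\,\dd t+s\,(M_{t_j}-M_{t_{j-1}}),\qquad\|\mathrm DM_t\|_\op\le\sqrt h.
\]
Together with \eqref{eq:lip}, this gives, for $|\beta|\le R$,
\begin{equation}\label{eq:probe}
\|u\|_\Lambda\lesssim s^{3/2}\sqrt d,\quad\|\mathrm Du\|_\op\le4s\sqrt h,\quad\|\mathrm DS_{j-1}\|_\op\le h^{3/2},\quad\|\mathrm D(\hat X-\beta\hat u)\|_\op\le C\sqrt h.
\end{equation}

\begin{lemma}\label{lem:accuracy}
In the ideal run, fix a component with force $f$ and block length $T$, and condition on all draws preceding an impulse $I_k$ with $k\ge1$. Let $m_k$ be its mean. Then:
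\begin{enumerate}
\item[(a)] $T|f(y)|\lesssim h^2\Gamma(y)$ for all $y$;
\item[(b)] $|m_k-\int f(y_t)\,\dd t|\lesssim Th^2\sqrt d$;
\item[(c)] $W_2(\mathrm{Law}(I_k),\Nor(m_k,\theta T\Id))\lesssim\sqrt T\,(h^2\sqrt d+h^{3/2}o_k)$.
\end{enumerate}
Here $o_k^2=T^{-1}\int|y_t-y^\circ|^2\,\dd t$ for component $0$, and $o_k=0$ for the others.
\end{lemma}

\begin{proof}
Let $m(\tau)$ be the mean of $I_k$ given also $\tau$. To prove (c), it suffices to bound the distance from $\mathrm{Law}(I_k\mid\tau)$ to $\Nor(m(\tau),\theta T\Id)$, and to bound $\|m(\tau)-m_k\|_2$.

\emph{Component $\lin$.} Claim (a) follows from \eqref{eq:lip}. The left sides of (b) and (c) vanish.

\emph{Component $0$.} We have $|f(y)|\le h|\nabla U_h(y)|$, which gives (a). With $p=h\nabla U_h(y^\circ)$, \eqref{eq:F0} gives
\[
m(\tau)=\int[\nabla U_h(y_t-p)-\nabla U_h(y_t)]\,\dd t+T[\Phi_0(y_\tau)-\nabla U_h(y_\tau-p)].
\]
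Its average over $\tau$ is $\int f(y_t)\,\dd t$. The second term has norm at most $Th|y_\tau-y^\circ|$, so $\|m(\tau)-m_k\|_2\le\sqrt T\,h^{3/2}o_k$. Given $\tau$, $F_0$ is $CT\sqrt h$-Lipschitz in the seed of $(\hat p,\hat q)$. Lemma~\ref{lem:stein} bounds the remaining distance by $\lesssim T^{3/2}h\sqrt d=\sqrt T\,h^2\sqrt d$.

\emph{Component $(j,\lo)$.} By \eqref{eq:moments} and \eqref{eq:probe}, $|f|\lesssim s^{3/2}\sqrt d$. Then \eqref{eq:param} gives
\begin{equation}\label{eq:small}
T|f|\lesssim h^2\sqrt{sd},\qquad T|f|\lesssim\sqrt T\,hs\sqrt d\le\sqrt T\,h^2\sqrt d.
\end{equation}
Since $m(\tau)=Tf(y_\tau)$, this proves (a), (b) and the bound on $m(\tau)-m_k$. By \eqref{eq:probe}, $F_\lo$ has Lipschitz constant $\lesssim T\sqrt h/R$. Lemma~\ref{lem:stein} gives a distance $\lesssim T^{3/2}hR^{-2}\sqrt d\le\sqrt T\,h^2\sqrt d$.

\emph{Component $(j,\hi)$.} The bounds \eqref{eq:small} hold again. Given $\tau$, the impulse is exactly Gaussian with mean
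\[
m(\tau)=T\,\E[z\psi]/\sqrt{h/2},\qquad z=B_{h/2}/\sqrt{h/2},\qquad\psi=\E[\Psi\mid B]=\int U_s(X-\beta u)\,\chi(\dd\beta).
\]
Differentiate in $z$, keeping fixed the part of $B$ that is independent of $z$. Since $t_j\ge h/2$, we have $\partial_zB_{t_j}=\sqrt{h/2}\,\Id$. Therefore
\[
\nabla_z\psi=\big(\sqrt{h/2}\,\Id-\partial_zS_{j-1}\big)^\top\!\int\nabla U_s(X-\beta u)\,\dd\chi-(\partial_zu)^\top\!\int\beta\,\nabla U_s(X-\beta u)\,\dd\chi.
\]
By \eqref{eq:moments}, the two integrals have norms $\lesssim|u|$ and $\lesssim R|u|$. Using $\E[z\psi]=\E\nabla_z\psi$ and \eqref{eq:probe}, we obtain
\[
|m(\tau)-Tf(y_\tau)|\lesssim T(h+Rs)\,\E|u|\lesssim Th^2\sqrt d.
\]
Since $T\le1$, this and \eqref{eq:small} prove (b) and (c).
\end{proof}

\begin{lemma}\label{lem:cost}
Under the conditions of Proposition~\ref{prop:core}, each impulse can be implemented with a fixed budget of $\lesssim1+T(\sigma^2/h+G^2)$ queries. Whenever the path on its block lies in the ball of radius $r_0$, the total variation error is negligible.
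\end{lemma}

\begin{proof}
By \eqref{eq:tail}, all the points at which smoothed gradients are taken have norm $\lesssim G$, except with negligible probability. So Lemma~\ref{lem:grad} applies to them. It gives the stated cost directly for components $\lin$ and $0$.

Consider a probe. For $S_{j-1}$ we have $b_0\le C(\sigma\sqrt h+hG)$ and variance $s/2$. For $u$ we have $b_0\le C(\sigma\sqrt s+sG)$ and variance $s/(4R^2)$. By \eqref{eq:param}, both measurements are within the budget. For $F_\lo$ we have $b_0\lesssim T(\sigma/\sqrt s+G)/R$ and variance $\theta T$, which is within the budget because $R^2s=4h$.

For $(j,\hi)$, one call to $Y$ uses two probes and $\lesssim1+R^2(\sigma^2+sG^2)$ further queries. This is again within the budget. By Lemma~\ref{lem:measure}, it remains to show that $\|(|Y(Z)|-b)_+\|_2$ is negligible for some $b\lesssim\sqrt T$, since $\lesssim1$ calls then suffice. By the remark following that lemma, we may take the probes to be ideal.

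Put $a_\beta=\beta/(\sqrt2R)$ and $x_\beta=\hat X-\sqrt{s/2}\,a_\beta\xi$. Then $\hat X-\beta\hat u=x_\beta-\beta u$ and $v_\beta=(s/2)(1-a_\beta^2)$. Split $\Psi=\Psi_0+\Psi_1$, where
\[
\Psi_0=\int U_{v_\beta}(x_\beta)\,\dd\chi,\qquad\Psi_1=\int[U_{v_\beta}(x_\beta-\beta u)-U_{v_\beta}(x_\beta)]\,\dd\chi.
\]
With $\phi(\zeta)=U(\hat X-\sqrt{s/2}\,\zeta)$, we have $\Psi_0=\int\mathsf T_{a_\beta}\phi(\xi)\,\dd\chi$. The vector $\xi$ is independent of $\hat X$. The measure $\chi$ removes every chaos of order at most $\Lambda$, and $|a_\beta|\le2^{-1/2}$. Hence $\|\Psi_0\|_2\lesssim2^{-\Lambda/2}G$ is negligible. Next,
\[
\mathrm D\Psi_1=\int(\mathrm Dx_\beta)^*[\nabla U_{v_\beta}(x_\beta-\beta u)-\nabla U_{v_\beta}(x_\beta)]\,\dd\chi-(\mathrm Du)^*\!\int\beta\,[\nabla U_{v_\beta}(x_\beta-\beta u)-\nabla U(\hat X)]\,\dd\chi,
\]
where $\nabla U(\hat X)$ could be inserted because $\int\beta\,\dd\chi=0$. By \eqref{eq:lip}, \eqref{eq:moments} and \eqref{eq:probe},
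\[
|\mathrm D\Psi_1|\lesssim\sqrt h\,|u|+s\sqrt h\,\big(\sqrt s\,(|\xi|+\sqrt d)+R|u|\big).
\]
So \eqref{eq:pisier} gives $\|\Psi_1-\E\Psi_1\|_\Lambda\lesssim\sqrt h\,s^{3/2}\sqrt d$. Applying \eqref{eq:pisier} and \textbf{H}\ref{H2} to the averages defining $\hat\Psi$ gives $\|\hat\Psi-\Psi\|_\Lambda\lesssim1/R$.

The constant $\E\Psi_1$ cancels in $\hat\Psi-\hat\Psi'$. Up to a term that is negligible in $L^2$, the $L^\Lambda$ norm of $Y(Z)$ is therefore
\[
\lesssim\frac T{\sqrt h}\Big(\sqrt h\,s^{3/2}\sqrt d+\frac1R\Big)=\sqrt T\,\Big(hs\sqrt d+\frac12\Big)\lesssim\sqrt T.
\]
The last step uses $h^2\sqrt d\le1$. We conclude by \eqref{eq:tail}.
\end{proof}

\section{PROOF OF THEOREM~\ref{thm:TV}}

Rescale so that $L=1$ and $m=1/\kappa$.

\paragraph{An ideal chain.}
Let $\xi_0,\xi_1,\ldots$ be independent standard Gaussian vectors. Draw $x_0\sim\Nor(0,\Id/2)$ and set $(y_1,\eta_1)=(x_0+\xi_0,1)$. For $k=1,\ldots,n$, draw $x_k\sim\pi_{\eta_k}(\cdot\mid y_k)$, put $z_k=x_k+\sqrt{\eta_k}\,\xi_k$, and set
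\[
(y_{k+1},\eta_{k+1})=\begin{cases}(z_k,1),&k<n_1,\\((y_k+z_k)/2,\ \eta_k/2),&k\ge n_1.\end{cases}
\]
The output is $z_n$. If $x_0$ had law $\pi$, then by induction $x_k\sim\pi$, and $y_k-x_k\sim\Nor(0,\eta_k\Id)$ would be independent of $x_k$. We call this the stationary chain. Its output has law $\pi*\Nor(0,\eta_n\Id)$.

By \textbf{H}\ref{H1},
\[
U(0)+\ps{\nabla U(0)}x+m|x|^2/2\le U(x)\le U(0)+d/2+|x|^2.
\]
So the density of $\mathrm{Law}(x_0)$ with respect to $\pi$ is at most $\mathsf M=\mathrm{e}^d(2\kappa)^{d/2}$. For $k<n_1$, the points $x_k$ form the proximal sampler with unit step. For an $m$-strongly convex potential, \citet{chen22} prove that
\[
\KL(\mathrm{Law}(x_k)\,\|\,\pi)\le(1+m)^{-2k}\,\KL(\mathrm{Law}(x_0)\,\|\,\pi).
\]
Thus some $n_1=\tO(\kappa)$ puts $x_{n_1-1}$ within $\varepsilon/8$ of $\pi$ in total variation.

Translating $\pi$ by a vector $v$ costs at most $|v|^2/2$ in relative entropy, because $\E_\pi\nabla U=0$. By convexity, $\KL(\pi*\Nor(0,\eta\Id)\,\|\,\pi)\le\eta d/2$. Taking $n-n_1=\lceil\log_2(16d/\varepsilon^2)\rceil$ and using Pinsker's inequality, we find that the ideal output is within $\varepsilon/4$ of $\pi$.

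We also need to bound the gradients along the chain. Convexity and a dilation about the minimiser give $\E_\pi\mathrm{e}^{(U-\min U)/2}\le2^d$, and smoothness gives $|\nabla U|^2\le2(U-\min U)$. Moreover $|\nabla U(y_k)|\le|\nabla U(x_k)|+|y_k-x_k|$, and the law of the ideal chain is at most $\mathsf M$ times that of the stationary chain. Hence, with probability at least $1-\varepsilon/8$, all $y_k$ satisfy
\[
|\nabla U(y_k)|\le G:=C\sqrt{d+\log(\mathsf Mn/\varepsilon)}=\tO(\sqrt d).
\]
Call such a state good.

\paragraph{Implementation.}
Draw each $x_k$ with the second sampler of Corollary~\ref{cor:sampler}, applied to the potential \eqref{eq:post} with accuracy $\Delta=\varepsilon/(4\sqrt n)$. This potential has condition number at most $2$, so the constants are universal. One step costs $\tO(G^2+G/\Delta+\sigma^2\sqrt{G/\Delta})$. Multiplying by $n=\tO(\kappa)$ gives the stated number of queries.

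At a good state, the law of $x_k$ has $W_2$ error at most $\sqrt{\eta_k}\,\Delta$. After the Gaussian noise is added, the law of $z_k$ has relative entropy at most $\Delta^2/2$ with respect to the ideal one.

Consider the hybrid chain on $(y_k,z_k)$ that uses the implemented transition at good states and the ideal one elsewhere. By the chain rule and Pinsker's inequality, it is within $\Delta\sqrt n/2=\varepsilon/8$ of the ideal chain. It therefore visits a state that is not good with probability at most $\varepsilon/4$. Until then it coincides with the implemented chain. The total error is at most $\varepsilon/4+\varepsilon/8+\varepsilon/4\le\varepsilon$. \qed

\section{PROOF OF THEOREM~\ref{thm:lower}}

The notation of this section is independent of the preceding ones, and all constants are universal. By rescaling and restricting the class, we may take $m=2/3$ and $L=4/3$. The dimension is large throughout.

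We use the following observation twice. Suppose that a $2$-Lipschitz function $\ell$ and a number $a>0$ satisfy
\begin{equation}\label{eq:sep}
\pi(\ell\ge2a)\ge0.9,\qquad\hat\pi(\ell\ge a)\le0.2.
\end{equation}
Then $\TV(\hat\pi,\pi)\ge0.7$. Under any coupling the two points are at distance at least $a/2$ with probability at least $0.7$, so $W_2(\hat\pi,\pi)\ge a/3$.

\subsection{A hard family of potentials}

Let $n=\lfloor d/2\rfloor$ and write $x=(u,v)\in\R^n\times\R^n$. If $d$ is odd, the extra coordinate carries a standard Gaussian factor and plays no role. Fix smooth nondecreasing functions $\varphi$ and $\psi$ with bounded first and second derivatives, such that:
\begin{itemize}
\item $\varphi=0$ on $(-\infty,1/32]$ and $\varphi=1$ on $[1/16,\infty)$;
\item $\psi(t)=t$ on $[-1,1]$, $|\psi|\le2$ and $\psi'\le1$.
\end{itemize}
Choose a small constant $c_0$, and then a small constant $\rho_0$. For $\rho\le\rho_0$ put
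\[
\alpha=c_0\rho^2,\qquad V=\alpha^2n,\qquad A=\rho\sqrt V=c_0\rho^3\sqrt n.
\]
We assume $A\ge d^{1/8}$. Then $\rho^{-2}\le d^{1/4}\le A^2$ and $V\ge c_0^2\sqrt d/3$.

Draw independently $q_1,\ldots,q_n,w\sim\Nor(0,\Id/n)$ and phases $\vartheta_1,\ldots,\vartheta_n$ uniform on the circle. We call the pairs $(q_j,\vartheta_j)$ \emph{features}. The map $r(u)=u/\sqrt{1+|u|^2/n}$ is $1$-Lipschitz and has $|r|\le\sqrt n$. Define
\begin{gather*}
F(x)=\alpha\sum_{j=1}^n\cos\Big(\frac{\ps{q_j}u+v_j}\rho+\vartheta_j\Big),\qquad\ell(x)=\ps w{r(u)},\\
K(x)=c_0A^2\,\varphi(F(x)/V)\,\psi(\ell(x)/A),\qquad U(x)=|x|^2/2-F(x)-K(x).
\end{gather*}
Set $a=c_0A/20000$ and $\tau=N/\sigma^2$.

\subsection{Proof of Theorem~\ref{thm:lower}}

\emph{The noise term.} Let $\sigma>0$ and suppose that $\tau\le c_1/(\rho^2\log n)$, with $c_1$ from Lemma~\ref{lem:hidden}. By that lemma, the output $X$ satisfies $\PP(\ell(X)\ge a)\le0.1$ on average over the random potential. By Lemma~\ref{lem:target}, with probability at least $1/2$ the potential satisfies \textbf{H}\ref{H1} and $\pi(\ell\ge2a)\ge0.9$, and $\ell$ is $2$-Lipschitz. So \eqref{eq:sep} holds for some admissible potential.

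The parameter $A$ can take any value in $[d^{1/8},c_0\rho_0^3\sqrt n]$, and $\rho^{-2}=(c_0\sqrt n/A)^{2/3}$. For (i), take $A=d^{1/8}$. For (ii), take $A=\max\{d^{1/8},C\Delta\}$ with $C$ large. In both cases a correct algorithm must have $\tau>c_1/(\rho^2\log n)$. This gives the terms in $\sigma^2$.

\emph{The dimension term.} Let $U(x)=|x|^2/2-\ps\zeta x$ with $\zeta\sim\Nor(0,\Id/2)$ in $\R^d$. Give the algorithm exact values, and set $\ell(x)=\ps\zeta x/\sqrt{d+|x|^2}$. With probability tending to one, $|\zeta|^2=(1+o(1))d/2$. In that case \textbf{H}\ref{H1} holds, $\ell$ is $1$-Lipschitz, and $\ell/\sqrt d$ concentrates at $1/\sqrt{10}>0.3$ under $\pi=\Nor(\zeta,\Id)$.

The answers reveal only the projection of $\zeta$ onto the span of the queries. By Gram--Schmidt, its expected squared norm is at most $N/2$, and the orthogonal part remains a centred Gaussian with variance $1/2$ in each direction. Thus $\E\,\ell(X)^2\le(N+1)/2$. If $N\le d/1000$, Markov's inequality gives \eqref{eq:sep} with $a=\sqrt d/10$ for some admissible $\zeta$. Hence $N>d/1000$ in both (i) and (ii). Averaging the two lower bounds completes the proof. \qed

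\subsection{Supporting Lemmata}

We use the standard consequence of data processing that, for probability measures $\mathsf P,\mathsf Q$ and an event $E$,
\begin{equation}\label{eq:dp}
\mathsf P(E)\log(1/\mathsf Q(E))\le\KL(\mathsf P\,\|\,\mathsf Q)+\log2.
\end{equation}

\begin{lemma}\label{lem:target}
With probability at least $1/2$, the potential $U$ satisfies \textbf{H}\ref{H1}, $\ell$ is $2$-Lipschitz, and $\pi(\ell\ge2a)\ge0.9$.
\end{lemma}

\begin{proof}
With probability tending to one, the matrix with rows $q_j$ has norm at most $3$, and $1/2\le|w|^2\le2$. On this event,
\[
|\nabla F|\le4\sqrt V/\rho=4V/A,\quad\|\nabla^2F\|_\op\le16c_0,\quad|\nabla\ell|\le2,\quad\|\nabla^2\ell\|_\op\le C/\sqrt n.
\]
So both $F/V$ and $\ell/A$ have gradients bounded by $4/A$ and Hessians bounded by $C/A^2$. It follows that $|\nabla K|\le Cc_0A$ and $\|\nabla^2K\|_\op\le Cc_0$. For small $c_0$, \textbf{H}\ref{H1} holds.

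Let $\gamma$ be the standard Gaussian law and $\mu\propto\mathrm{e}^F\gamma$, so that $\pi\propto\mathrm{e}^K\mu$. Given $u$, the terms of $F$ are independent under $\gamma$. For a standard Gaussian scalar $g$ and any phase $\vartheta$,
\[
|\E\cos(g/\rho+\vartheta)|\le\mathrm{e}^{-1/(2\rho^2)},\qquad\E\cos^2(g/\rho+\vartheta)\ge(1-\mathrm{e}^{-2/\rho^2})/2.
\]
Since $\mathrm{e}^t\ge1+t+t^2/3$ on $[-1,1]$, we get $\E\,\mathrm{e}^{\alpha\cos(g/\rho+\vartheta)}\ge\mathrm{e}^{\alpha^2/8}$ for small $\rho_0$. Hence $\gamma(\mathrm{e}^F)\ge\mathrm{e}^{V/8}$, and
\begin{equation}\label{eq:trough}
\mu(F<V/16)\le\mathrm{e}^{-V/16}.
\end{equation}

Integration by parts gives $\E_\mu\ps x{x-\nabla F}=2n$. As $|\nabla F|\le\sqrt n$, this implies $\E_\mu|x|^2\le4n$. The measure $\mu$ does not depend on $w$, so $\E_\mu\ps wu^2\le40$ with probability at least $0.9$ over $w$. Assume this holds. Then $|u|\le4\sqrt n$ and $|\ps wu|\le13$ with $\mu$-probability at least $1/2$.

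Let $t=c_0A/200$, which lies in $[52,\sqrt n]$ for large $d$. For the points just described, the translation $u\mapsto u+tw$ produces a point with $\ps wu\ge t/4$ and $|u|\le5.5\sqrt n$, hence with $\ell\ge t/24$. The translated measure has relative entropy at most $4t^2/3$ with respect to $\mu$. By \eqref{eq:dp}, $\mu(\ell\ge t/24)\ge\mathrm{e}^{-3t^2}/4$.

On the set $\{\ell\ge t/24,\ F\ge V/16\}$ we have $K\ge c_0At/24\ge8t^2$. By \eqref{eq:trough} and $V\ge A^2$, this set has $\mu$-measure at least $\mathrm{e}^{-3t^2}/8$. Therefore $\mu(\mathrm{e}^K)\ge\mathrm{e}^{5t^2}/8$. On the set $\{\ell<t/50\}$ we have $K\le4t^2$. Since $2a=t/50$, we conclude that $\pi(\ell<2a)\le8\mathrm{e}^{-t^2}\le0.1$.
\end{proof}

Call a query $x$ \emph{active} if $F(x)>V/32$. Only the answers to active queries depend on $w$. Let $D=\rho\sqrt{2n\log n}$, and let $\mathcal E_k$ be the event that there are $k$ active queries whose $u$-coordinates are at pairwise distance greater than $D$. Below, probabilities include the random potential, and the transcript includes the randomness of the algorithm.

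\begin{lemma}\label{lem:clusters}
If $1\le k\le\min\{n,1/\alpha\}$ and $N\le\sigma^2d$, then $\PP(\mathcal E_k)\le C(\tau+1)/k$.
\end{lemma}

\begin{proof}
Replacing one feature changes $F$ by at most $2\alpha$ at every point. It changes $K$ by at most $CA^2\alpha/V\le C\alpha$. By the chain rule, the two laws of the transcript have relative entropy at most $C\alpha^2\tau$. This also bounds the mutual information between that feature and the transcript, given $w$ and the other features. The features and $w$ are independent, so the mutual information between all the features and the transcript is at most the sum of these quantities, that is, at most $CV\tau$.

Now suppose that the features are independent of the transcript. Fix $k$ points $x_1,\ldots,x_k$ whose $u$-coordinates are $D$-separated. Write $\sum_iF(x_i)=\alpha\sum_j\Xi_j$, where $\Xi_j$ is the sum of the $k$ cosines involving feature $j$. The $\Xi_j$ are independent, centred and bounded by $k$. Two distinct cosines in $\Xi_j$ have covariance at most $\frac12\exp(-D^2/(2n\rho^2))=1/(2n)$ in absolute value. So $\mathrm{Var}\,\Xi_j\le k$. As $k\alpha\le1$, Bernstein's inequality gives
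\[
\PP\Big(\sum_iF(x_i)\ge kV/32\Big)=\PP\Big(\sum_j\Xi_j\ge k\alpha n/32\Big)\le\mathrm{e}^{-c'kV}
\]
for a constant $c'>0$. Under independence, $\mathcal E_k$ thus has probability at most $N^k\mathrm{e}^{-c'kV}\le\mathrm{e}^{-c'kV/2}$. Here we used $V\ge c_0^2\sqrt d/3$ and $\sigma\le\exp(c\sqrt d)$ with $c$ small. Applying \eqref{eq:dp} to the joint law and the product of its marginals gives
\[
\PP(\mathcal E_k)\le\frac{CV\tau+\log2}{c'kV/2}\le\frac{C(\tau+1)}k.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:hidden}
There is $c_1>0$ such that, if $\tau\le c_1/(\rho^2\log n)$, the output $X$ satisfies $\PP(\ell(X)\ge a)\le0.1$.
\end{lemma}

\begin{proof}
Take $k=\lceil C_1(\tau+1)\rceil$ with $C_1$ large. For small $c_1$ and $\rho_0$, Lemma~\ref{lem:clusters} applies and gives $\PP(\mathcal E_k)\le0.02$. From now on, condition on the features. Stop the algorithm before answering a query that would cause $\mathcal E_k$. A maximal $D$-separated family of answered active queries then has fewer than $k$ members, and every answered active query is within distance $D$ of one of them in the $u$-coordinate.

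\emph{A linear oracle.} Replace $K$ by $K^{\lin}=c_0A\,\varphi(F/V)\,\ps w{r(u)}$. The posterior law of $w$ is then Gaussian, with some mean $\hat w$ and covariance $(\Id+H)^{-1}/n$, where
\[
H=\frac{c_0^2A^2}{n\sigma^2}\sum_i\varphi(F(x_i)/V)^2\,r(u_i)r(u_i)^\top
\]
is summed over the answered queries. Let $\Pi$ be the orthogonal projection onto the span of the vectors $r(u)$ of the maximal family. The matrix $H(\Id+H)^{-1}$ is dominated by both $\Id$ and $H$, and $|(\Id-\Pi)r(u_i)|\le D$ for each active query. Therefore
\[
\tr H(\Id+H)^{-1}\le k+\tr(\Id-\Pi)H\le k+A^2\tau D^2/n\le k+2c_1A^2.
\]
The law of total variance gives $n\,\E|\hat w|^2=\E\tr H(\Id+H)^{-1}$ at the final time. Since $\tau\le c_1A^2$, this is an arbitrarily small multiple of $A^2$ when $c_1$ is small and $d$ is large.

Add a second stopping rule, which stops as soon as $\sqrt n\,|\hat w|>a/2$. The successive posterior means form a martingale, so by Doob's inequality this rule applies with probability at most $0.02$. Before it applies, for any point $x$ chosen from the transcript, $\ell(x)$ is conditionally Gaussian with mean at most $a/2$ in absolute value and variance at most $1$. In particular, the probability that the algorithm is never stopped and $\ell(X)\ge a$ is at most $\mathrm{e}^{-a^2/8}$.

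\emph{The true oracle.} Both stopping rules are functions of the features and the transcript, so they also make sense for the true oracle. We have $|K-K^{\lin}|\le A(|\ell|-A)_+$ and $a\le A$. By the chain rule, the relative entropy of the law of $w$ and the stopped transcript under the linear oracle, with respect to their law under the true oracle, is at most
\[
C\tau A^2\mathrm{e}^{-A^2/8}\le CA^4\mathrm{e}^{-A^2/8}.
\]
For large $d$, these two laws are within $0.02$ in total variation.

Under the true oracle, the event $\{\ell(X)\ge a\}$ implies one of three events: $\mathcal E_k$ occurs, the second rule stops the algorithm, or the algorithm is never stopped and $\ell(X)\ge a$. The last two are determined by $w$ and the stopped transcript. Hence
\[
\PP(\ell(X)\ge a)\le0.02+0.02+0.02+\mathrm{e}^{-a^2/8}\le0.1.\qedhere
\]
\end{proof}

\end{document}
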